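# Exact Recovery in Probabilistic Boolean Matrix Factorization without Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Boolean matrix factorization describes an $N\times P$ binary data matrix as a noisy Boolean product of two binary factors. For the DINA model with signal level $\epsilon$ and design margin $\Xi$, Kunes, Yin and Gu proved that variational inference recovers both factors when $N,P=\tilde\Omega(\epsilon^{-2}\Xi^{-1})$. They assume a known latent dimension, a known common noise rate, and a starting value that already rounds to the true loading matrix. We show that a minimum-distance estimator attains this sample complexity without any of the three. It does so over every family of loading matrices that is identifiable from noiseless data, a condition that is necessary up to a factor two in the margin. When $P\log P=o(N)$ and $\log^2(1/\Xi)=o(\log N)$, we determine the required number of items with its exact leading constant. For loading matrices with pure items, we give polynomial-time algorithms whose sample complexity scales as $\Xi^{-2}$. This exponent is optimal under the bipartite planted clique conjecture.

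**Keywords:** Boolean matrix factorization; DINA model; Exact recovery; Latent-dimension selection; Statistical–computational gap.

## 1 Introduction

Boolean factor models explain many binary measurements through a smaller set of binary attributes. They are used in genomics (Rukat et al., 2017) and in educational testing, where the standard example is the DINA model (Junker and Sijtsma, 2001). A matrix $\mathbf A$ lists which of $K$ attributes each of $N$ subjects has, and a matrix $\mathbf Q$ lists which attributes each of $P$ items requires. The task is to recover $K$, $\mathbf A$ and $\mathbf Q$ from one noisy response matrix.

Our starting point is Theorem 1 of Kunes, Yin and Gu, hereafter KYG. Under two design assumptions with margin $\Xi$, it shows that coordinate ascent variational inference recovers both factors when $N,P=\tilde\Omega(\epsilon^{-2}\Xi^{-1})$. The theorem takes $K$ and a common noise rate $1/2-\epsilon$ as known. It also requires every initial entry to be within $1-(1-\epsilon\Xi/2)^{1/K}$ of the corresponding entry of $\mathbf Q$. This radius is below $1/2$, so rounding the starting value already gives $\mathbf Q$. KYG verify the requirement only when each item measures one attribute and $N\asymp P=\tilde\Omega(K^3\epsilon^{-4}\Xi^{-4})$. They leave general $\mathbf Q$ and unknown item-specific noise open.

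The closest global guarantee is that of Gu and Xu (2023), which Liu et al. (2026) also use. It shows that the joint maximum likelihood estimator misestimates a vanishing fraction of rows. It assumes a known $K$, many pure items, boundedly many attributes per item, and the presence of all $2^K$ profiles, which forces $N\ge 2^K$.

Exact recovery is known in several neighboring models. These include disjoint planted submatrices (Chen and Xu, 2016), latent classes (Lyu and Gu, 2025), binary features with a linear mean (Gu et al., 2026), and noiseless symmetric Boolean products of random sparse factors (Chen et al., 2021). Lin and Xu (2026) characterize population identifiability of Boolean factor models without pure items. None of these results gives exact recovery from noisy data for general deterministic Boolean factors with sample sizes polynomial in $K$.

**Our Contributions.** *Statistically*, we prove that noiseless identifiability implies exact recovery at the rate of KYG (Theorem 1). No starting value is needed, $K$ is unknown, and the noise rate may vary arbitrarily between entries below $1/2-\epsilon$. A matching lower bound gives the sharp threshold for the number of items (Corollary 1). *Computationally*, we give two polynomial-time algorithms that allow items to require many attributes (Theorem 3). Under the planted clique conjecture their dependence on $\Xi$ is optimal, so no efficient method attains the rate of KYG without a supplied starting value (Proposition 2).

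| Result | Condition on $\mathbf Q$ | Noise rates | $K$ | Polynomial time | $N,P$ up to logarithms |
|---|---|---|---|---|---|
| KYG, Theorem 1 | given by the starting value | known, common | known | yes (mean field) | $\epsilon^{-2}\Xi^{-1}$ |
| KYG, Proposition 2 | all items pure | common | known | yes | $K^3\epsilon^{-4}\Xi^{-4}$ |
| Theorem 1 | any identifiable family | unknown, entry-specific | unknown | no | $\epsilon^{-2}\Xi^{-1}$ |
| Theorem 3(A) | one pure item per attribute | known, item-specific | unknown | yes | $\epsilon^{-4}\Xi^{-2}$ |
| Theorem 3(B) | $\Xi P$ pure items per attribute | unknown, item-specific, comparable signals | unknown | yes | $\epsilon^{-2}\Xi^{-2}$ |

We describe the model in §2 and the estimators in §3. The guarantees are stated in §4 and their limits are discussed in §5. All proofs are in the Supplementary Material that follows the references.

## 2 Model Setup

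Write $[M]=\{1,\dots,M\}$, $\succeq$ for the coordinatewise order, and $\|\cdot\|_1$ for the sum of absolute entries. The symbols $C,C_1,C_2,\dots$ denote absolute constants.

For $\mathbf A\in\{0,1\}^{N\times K}$ and $\mathbf Q\in\{0,1\}^{P\times K}$ with $K\ge1$, the *ideal response matrix* $\Gamma=\Gamma(\mathbf A,\mathbf Q)$ has entries $\Gamma_{ij}=1(\mathbf A_{i,:}\succeq\mathbf Q_{j,:})$. For a single profile $a\in\{0,1\}^K$, we write $\Gamma(a,\mathbf Q)$ for its ideal response vector. Both factors are deterministic. We observe independent binary variables $Y_{ij}$ with

$$\mathbb P(Y_{ij}\ne\Gamma_{ij})\le\tfrac12-\epsilon,\qquad 0<\epsilon<\tfrac12. \tag{1}$$

The DINA model is the special case in which this probability equals $s_j$ when $\Gamma_{ij}=1$ and $g_j$ when $\Gamma_{ij}=0$. Complementing $\mathbf A$ and $\mathbf Y$ gives the disjunctive model. Set

$$I=-\tfrac12\log(1-4\epsilon^2)\ge2\epsilon^2,\qquad \rho=\log\frac{1+2\epsilon}{1-2\epsilon}.$$

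We use the two design assumptions of KYG, with margin $\Xi\in(0,1]$. Define

$$W_k(a)=\{j:Q_{jk}=1,\ a_l\ge Q_{jl}\ \forall l\ne k\},\qquad V_{jk}=\{i:A_{ik}=0,\ A_{il}\ge Q_{jl}\ \forall l\ne k\}.$$

Call a profile $a$ *admissible* for $\mathbf Q$ if $|W_k(a)|\ge\Xi P$ for every $k$.

**Assumption 1.** *Every row of $\mathbf A$ is admissible for $\mathbf Q$.*

**Assumption 2.** *$|V_{jk}|\ge\Xi N$ for all $j\in[P]$ and $k\in[K]$.*

Let $\mathcal Q$ be a family of binary matrices with $P$ rows and possibly different numbers of columns. Let $\Theta(\mathcal Q,\Xi)$ be the set of pairs with $\mathbf Q\in\mathcal Q$ that satisfy both assumptions. Throughout, we identify matrices and pairs that differ only by a relabeling of the attributes. The set $\Theta(\mathcal Q,\Xi)$ is finite, because the assumptions force $K\le\Xi^{-2}$ (Lemma S.1).

An item is *pure* if it requires exactly one attribute. The matrix $\mathbf Q$ is *complete* if every attribute has a pure item.

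## 3 New Estimators

**Minimum-Distance Estimator.** Our main estimator is

$$(\widehat{\mathbf A},\widehat{\mathbf Q})\in\underset{(\mathbf A',\mathbf Q')\in\Theta(\mathcal Q,\Xi)}{\arg\min}\ \|\mathbf Y-\Gamma(\mathbf A',\mathbf Q')\|_1. \tag{2}$$

Its only inputs are the family $\mathcal Q$ and a lower bound $\Xi$ on the margin. It ranges over all latent dimensions without a penalty. Chiu and Douglas (2013) used this criterion with $\mathbf Q$ known. Under a common noise rate, (2) is a constrained joint maximum likelihood estimator.

**Recovery from Pairwise Comparisons.** With pure items, a noiseless Boolean factorization can be read from containments between columns; see Saulus et al. (2026) for a recent use of this idea. Algorithm 1 estimates those containments. Its last step is a version of the noisy group testing rule of Chan et al. (2011).

> **Algorithm 1.** Input: $\mathbf Y$, $\Xi$, and the rates $s_j,g_j$.
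>
> 1. Set $X_{ij}=(Y_{ij}-g_j)/(1-s_j-g_j)$.
> 2. For each $j$ with $\sum_i(1-X_{ij})\ge\Xi N/2$, form the set $\{j\}\cup\{l\ne j:\sum_i(1-X_{ij})X_{il}<\Xi N/2\}$.
> 3. Let the columns of $\widehat{\mathbf Q}$ be the indicators of the distinct inclusion-maximal sets from Step 2.
> 4. Set $\widehat A_{ik}=1(\sum_j\widehat Q_{jk}X_{ij}\ge\Xi P/2)$.

**Recovery with Unknown Noise.** Algorithm 2 first builds candidates for the set of subjects lacking each attribute. It combines operator-norm denoising with convex aggregation (Juditsky and Nemirovski, 2000). It then uses these candidates to find the pure items.

> **Algorithm 2.** Input: $\mathbf Y$, $\Xi$, and bounds $\epsilon,\kappa$ such that all $\frac12-s_j$ and $\frac12-g_j$ lie in $[\epsilon,\kappa\epsilon]$.
>
> Set $X_{ij}=(1-2Y_{ij})/(2\epsilon)$, $\theta=\Xi N/20$, and $f_j(U)=\sum_{i\in U}X_{ij}$ for $U\subseteq[N]$.
>
> 1. For each ordered pair $j\ne l$, delete columns $j,l$ from $\mathbf X$. Find $\mathbf Z\in[-\kappa,\kappa]^{N\times(P-2)}$ closest to the result in operator norm. Let $\hat h$ minimize $\|\mathbf X_{:,l}-h\|_2^2$ over $\mathcal H=\{t\mathbf 1+\mathbf Zw:|t|\le\kappa,\ \|w\|_1\le1\}$. Put $U_{jl}=\{i:\hat h_i>0\}$.
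> 2. Let $\widehat U_j$ maximize $f_j$ over $\mathcal L_j=\{U_{jl}:l\ne j\}$. *Retain* $j$ if $f_j(\widehat U_j)>\theta$ and $f_j(U\setminus\widehat U_j)\le4\theta$ for all $U\in\mathcal L_j$.
> 3. For each retained $j$, let $G_j=\{l\text{ retained}:|\widehat U_l\setminus\widehat U_j|\le9\theta\}$. Let $\widehat S_1,\dots,\widehat S_{\widehat K}$ be the distinct inclusion-minimal sets among the $G_j$.
> 4. Set $\widehat A_{ik}=1(\sum_{j\in\widehat S_k}X_{ij}<0)$ and $\widehat R_k=\{i:\widehat A_{ik}=0\}$.
> 5. For each $j$ and real $t$, define $q(t)$ by $q_k(t)=1(f_j(\widehat R_k)\ge t|\widehat R_k|-\Xi N)$. This gives at most $\widehat K+1$ vectors. Let $\widehat{\mathbf Q}_{j,:}$ be the one whose ideal responses under $\widehat{\mathbf A}$ are closest to $\mathbf Y_{:,j}$ in Hamming distance.

Both minimizations in Step 1 are convex and need only be solved to additive error $1$. Both algorithms therefore run in polynomial time.

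## 4 Theoretical Guarantees

The initialization hypothesis of KYG cannot simply be deleted, because it also selects among factorizations of the same matrix.

**Proposition 1** (Non-identifiability). *If $N$ and $P$ are multiples of $3$, two distinct pairs with $K=3$ satisfy Assumptions 1 and 2 with $\Xi=1/3$ and have the same ideal response matrix.*

Let $D$ be the largest number of pairs in $\Theta(\mathcal Q,\Xi/2)$ that share one ideal response matrix. We call $\mathcal Q$ *identifiable* if $D=1$. This property concerns noiseless data only. The same property at margin $\Xi$ is necessary for any estimator to succeed with probability above $1/2$ throughout $\Theta(\mathcal Q,\Xi)$.

Supplement S.1 shows that the following families are identifiable.

**Example 1.** *All complete matrices, with any number of columns. One pure item per attribute suffices.*

**Example 2.** *All matrices obtained from a fixed provisional matrix by changing fewer than $\Xi P/4$ entries in each column. The initialization hypothesis of KYG supplies the much smaller family $\{\mathbf Q\}$.*

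**Example 3.** *All matrices with $K\ge5$ in which every item requires at least two attributes, and every pair and every triple of attributes occurs as a row. These have no pure items.*

Let $T$ be the largest number of distinct rows in a loading matrix occurring in $\Theta(\mathcal Q,\Xi)$. Then $T\le\min(P,2^{1/\Xi^2})$.

**Theorem 1** (Sample complexity without initialization). *There is an absolute constant $C$ with the following property. Let $(\mathbf A,\mathbf Q)\in\Theta(\mathcal Q,\Xi)$, let $\mathbf Y$ satisfy (1), and let $\xi\in(0,1)$. Suppose that*

$$I\,\Xi P\ \ge\ \log\frac N\xi+C\log^2\frac2\Xi, \tag{3}$$

$$\epsilon^2\,\Xi N\ \ge\ C\log\frac{2T}{\Xi}\,\log\frac{2P}{\Xi\xi}. \tag{4}$$

*(A) If $\mathcal Q$ is identifiable, then with probability at least $1-\xi$ the unique minimizer in (2) is $(\mathbf A,\mathbf Q)$. In particular, $\widehat K=K$.*

*(B) Let $\mathcal Q$ be arbitrary, and suppose (3) holds with $\epsilon^2$ in place of $I$. Then with probability at least $1-\xi$, every minimizer satisfies*

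$$\|\Gamma(\widehat{\mathbf A},\widehat{\mathbf Q})-\Gamma\|_1\le\epsilon^{-2}\log(8D/\xi).$$

*Moreover, $\log D\le C\,\Xi^{-2}\log(2/\Xi)\log(2P/\Xi)$ for every family.*

Part (A) has the sample complexity $\tilde\Omega(\epsilon^{-2}\Xi^{-1})$ of KYG. For instance, suppose each attribute has $P/(2K)$ pure items and $N/(2K)$ subjects who lack only that attribute. The other half of the rows of each factor may be arbitrary. Then the assumptions hold with $\Xi=1/(2K)$, and $N,P=\tilde\Omega(K/\epsilon^2)$ suffices.

Part (B) needs only Assumptions 1 and 2. It says that all but $\tilde O(\epsilon^{-2}\Xi^{-2})$ of the $NP$ ideal responses are recovered, even when the factors are not identifiable.

The proof counts the factorizations near the truth. A random sample of $\tilde O(1/\Xi)$ subjects inherits Assumption 2, so by identifiability their ideal responses determine $\mathbf Q$. A nearby competitor differs from the truth in few sampled entries and therefore has a short description. Counting by random restriction comes from the literature on packing lemmas (Haussler, 1995; Mustafa, 2015; Kupavskii and Zhivotovskiy, 2017). Localization under bounded noise is also classical (Massart and Nédélec, 2006). The new steps are to apply identifiability to the resampled subjects and to sum over $\mathbf A$ without losing the constant in (3).

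**Theorem 2** (Minimax lower bound). *Let $\Xi\le1/8$, $N,P\ge8$, and $s_j=g_j=\frac12-\epsilon$. Put $\psi(m)=\exp(-Im-\rho\sqrt m/2)$. For every estimator there is a pair satisfying Assumptions 1 and 2, with $K=2$ and $\mathbf Q$ complete, at which the probability of exact recovery is at most*

$$\exp\Big(-\tfrac14\max\big\{N\psi(\lceil\Xi P\rceil),\ P\psi(\lceil\Xi N\rceil)\big\}\Big).$$

For noise rates bounded away from zero, this adds the factors $\log N$ and $\log P$ to the lower bounds in Theorem 2 of KYG.

**Corollary 1** (Sharp threshold). *Let $\mathcal Q$ be the family of complete matrices. Let $N\to\infty$ with $\epsilon$ bounded away from $1/2$, $\Xi\le1/8$, $P\ge8$, $P\log P=o(N)$, and $\log^2(1/\Xi)=o(\log N)$. Fix $\eta\in(0,1)$. The minimax probability of failing to recover $(\mathbf A,\mathbf Q)$ tends to*

$$0\ \text{ if }\ P\ge(1+\eta)\frac{\log N}{I\,\Xi},\qquad\qquad 1\ \text{ if }\ P\le(1-\eta)\frac{\log N}{I\,\Xi}.$$

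The lower bound here holds even when $K$, $\mathbf Q$ and the noise rate are revealed. To first order, not knowing them costs no additional items. The regime allows $K=\exp(o(\sqrt{\log N}))$, so $2^K$ may far exceed $N$.

**Theorem 3** (Polynomial-time recovery). *Consider the DINA model with $s_j,g_j\le\frac12-\epsilon$, under Assumptions 1 and 2. Let $\xi\in(0,1)$ and $\Lambda=\log(2NP/\xi)$. In each case below, the algorithm returns $K$, $\mathbf A$ and $\mathbf Q$ exactly with probability at least $1-\xi$.*

*(A) Algorithm 1, if $\mathbf Q$ is complete, $N\ge C\epsilon^{-4}\Xi^{-2}\Lambda$, and $P\ge C\epsilon^{-2}\Xi^{-2}\Lambda$.*

*(B) Algorithm 2, if every attribute has at least $\Xi P$ pure items, all $s_j,g_j\ge\frac12-\kappa\epsilon$, and $\min(N,P)\ge C\kappa^4\epsilon^{-2}\Xi^{-2}\Lambda$.*

If all items are pure, Assumption 1 gives $\Xi P$ pure items per attribute. Part (B) with $\kappa=1$ therefore covers the setting of Proposition 2 of KYG, and lowers $K^3\epsilon^{-4}\Xi^{-4}$ to $\epsilon^{-2}\Xi^{-2}$. The outputs of both algorithms satisfy the initialization hypothesis of KYG on the success event.

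The last result is conditional. In the *bipartite planted clique problem* (see Feldman et al., 2017), a uniformly chosen $h\times h$ submatrix of an $n\times n$ matrix of fair bits is set to one. The conjecture concerns $h=\lfloor n^{1/2-\gamma}\rfloor$ for any fixed $\gamma\in(0,1/2)$. It states that no randomized polynomial-time algorithm finds the planted columns with probability at least $1/2$ for all large $n$. Our reduction is an elementary one in the tradition of Hajek et al. (2015).

**Proposition 2** (Computational lower bound). *Assume this conjecture, and fix $c\in(0,2)$ and $b\ge0$. Consider the instances satisfying Assumptions 1 and 2 with $K=2$, all items pure, $s_j=g_j=1/3$, and $N=P\ge\Xi^{-c}\log^bN$. No randomized polynomial-time algorithm recovers $\mathbf Q$ with probability at least $3/4$ on all sufficiently large such instances.*

## 5 Discussion

Up to logarithms, knowing the loading matrix, the dimension and the noise rates does not reduce the sample complexity of an identifiable DINA model. A good starting value does help computationally. At constant noise and with complete $\mathbf Q$, recovery needs about $\Xi^{-1}$ subjects and items, while efficient recovery needs about $\Xi^{-2}$ under the planted clique conjecture.

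Several questions remain open. We do not know whether the factor $\log T$ in (4) is needed, and we have not determined the sharp constant when $N\asymp P$. Theorem 3(A) has a worse dependence on $\epsilon$ than Theorem 3(B), and both require pure items. Finally, our guarantees concern new estimators. They do not show that coordinate ascent converges from a Varimax or random start.

## References

Chan, C. L., Che, P. H., Jaggi, S., and Saligrama, V. (2011). Non-adaptive probabilistic group testing with noisy measurements: Near-optimal bounds with efficient algorithms. In *Allerton Conference*.

Chen, S., Song, Z., Tao, R., and Zhang, R. (2021). Symmetric sparse Boolean matrix factorization and applications. arXiv:2102.01570.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research*, 17.

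Chiu, C.-Y. and Douglas, J. (2013). A nonparametric approach to cognitive diagnosis by proximity to ideal response patterns. *Journal of Classification*, 30.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64.

Gu, Y., Huang, C., and Xu, Z. (2026). CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930.

Gu, Y. and Xu, G. (2023). A joint MLE approach to large-scale structured latent attribute analysis. *Journal of the American Statistical Association*, 118.

Hajek, B., Wu, Y., and Xu, J. (2015). Computational lower bounds for community detection on random graphs. In *COLT*.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69.

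Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics*, 28.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25.

Kunes, R. Z., Yin, M., and Gu, Y. Scalable variational inference for probabilistic Boolean matrix factorization with unknown latent dimension. Manuscript.

Kupavskii, A. and Zhivotovskiy, N. (2017). When are epsilon-nets small? arXiv:1711.10414.

Lin, M. and Xu, G. (2026). Characterizing identifiability in Boolean factor models. arXiv:2610.02682.

Liu, J., Xu, Z., and Gu, Y. (2026). Scalable text-embedding-informed cognitive diagnosis of large language models. arXiv:2603.14676.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

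Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics*, 34.

Mustafa, N. H. (2015). A note on the size-sensitive packing lemma. arXiv:1509.04020.

Rukat, T., Holmes, C. C., Titsias, M. K., and Yau, C. (2017). Bayesian Boolean matrix factorisation. In *ICML*.

Saulus, T., Lacoste-Julien, S., and Sridhar, D. (2026). Unsupervised causal abstractions discovery. arXiv:2606.19594.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Supplementary Material

## S.1 Structure of the Parameter Space

Write $J_k=\{j:Q_{jk}=1\}$ and $R_k=\{i:A_{ik}=0\}$.

**Lemma S.1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Each row of $\mathbf Q$ has at most $1/\Xi$ ones, each row of $\mathbf A$ has at most $1/\Xi$ zeros, and $K\le\Xi^{-2}$. Also $J_k\not\subseteq J_l$ for $k\ne l$.*

*(ii) For admissible $a$, the sum $\sum_{j\in J_k}\Gamma(a,\mathbf Q)_j$ is $0$ if $a_k=0$ and at least $\Xi P$ otherwise. Hence distinct admissible profiles have ideal responses at distance at least $\Xi P$. Likewise, $\sum_{i\in R_k}\Gamma_{ij}$ is $0$ if $Q_{jk}=1$ and at least $\Xi N$ otherwise.*

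*(iii) The sum $\sum_i(1-\Gamma_{ij})\Gamma_{il}$ is $0$ if $\mathbf Q_{l,:}\succeq\mathbf Q_{j,:}$ and at least $\Xi N$ otherwise. The sum $\sum_i(1-\Gamma_{ij})$ is $0$ if $\mathbf Q_{j,:}=0$ and at least $\Xi N$ otherwise.*

*(iv) If $\mathbf Q$ is complete, then $J_1,\dots,J_K$ are the inclusion-maximal sets among the sets $\{l:\mathbf Q_{l,:}\succeq\mathbf Q_{j,:}\}$ with $\mathbf Q_{j,:}\ne0$.*

*Proof.* (i) For fixed $j$, the sets $V_{jk}$ with $Q_{jk}=1$ are disjoint. For fixed $a$, the sets $W_k(a)$ with $a_k=0$ are disjoint. This gives the two bounds on rows. It follows that $K\Xi P\le\sum_k|J_k|\le P/\Xi$. If $J_k\subseteq J_l$ with $k\neq l$, then $W_k(\mathbf A_{i,:})$ is empty for every $i\in R_l$. This contradicts Assumption 1, since $R_l\ne\emptyset$ by Assumption 2.

(ii) The zero cases follow from the definition of $\Gamma$. If $a_k=1$, every item in $W_k(a)$ has ideal response one. If $Q_{jk}=0$, then $\Gamma_{ij}=1$ for every $i\in V_{jk}$.

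(iii) The zero cases are again immediate. If $Q_{jk}=1$ and $Q_{lk}=0$, every $i\in V_{lk}$ has $\Gamma_{ij}=0$ and $\Gamma_{il}=1$. If $Q_{jk}=1$, then $\Gamma_{ij}=0$ on $R_k$, and $|R_k|\ge\Xi N$.

(iv) The set attached to $j$ lies in $J_k$ whenever $Q_{jk}=1$, and equals $J_k$ when $j$ is pure for $k$. By (i), no $J_k$ contains another. ∎

By (ii), $\Gamma$ and either factor determine the other factor. By (i), the columns of $\mathbf Q$ are distinct, so fixing their order fixes the labeling of the pair.

The following sufficient condition is immediate from the definitions:

$$\text{Both assumptions hold if each attribute has at least }\Xi P\text{ pure items and at least }\Xi N\text{ subjects lacking only it.} \tag{S1}$$

**Proof of Proposition 1.** Split the subjects and the items into three equal groups each. In the first pair, group $u$ has row $e_u$ in both factors. In the second pair, it has row $\mathbf 1-e_u$ in both factors. In each case $\Gamma_{ij}=1$ exactly when $i$ and $j$ have the same group index.

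In the first pair, $W_k(e_u)$ contains item group $k$. For $j$ in group $v$, the set $V_{jk}$ contains subject group $v$ if $k\ne v$, and the other two groups if $k=v$.

In the second pair, $V_{jk}$ contains subject group $k$. The set $W_k(\mathbf 1-e_u)$ contains item group $u$ if $k\ne u$, and the other two groups if $k=u$. So both pairs have margin $1/3$. ∎

**Verification of Examples 1–3.** We apply Lemma S.1 with margin $\Xi/2$. Example 1 follows from (iii) and (iv).

For Example 2, take two pairs with the same $\Gamma$, both labeled to match the provisional matrix. Corresponding columns of $\mathbf Q$ and $\mathbf Q'$ differ in fewer than $\Xi P/2$ entries. If $A_{ik}\ne A'_{ik}$, then (ii) gives $|\sum_j(Q_{jk}-Q'_{jk})\Gamma_{ij}|\ge\Xi P/2$, a contradiction. Thus $\mathbf A=\mathbf A'$, and so $\mathbf Q=\mathbf Q'$.

For Example 3, part (iii) shows that $\Gamma$ determines the order among the rows of $\mathbf Q$. The minimal rows are the pairs. The triples are the rows above exactly three distinct pairs. Two distinct pairs intersect exactly when they lie below a common triple.

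Any four or more distinct, pairwise intersecting pairs share an attribute. Since $K\ge5$, the maximal intersecting collections of size at least four therefore correspond to the attributes. An item requires attribute $k$ exactly when it lies above a pair in the $k$th collection. Hence $\Gamma$ determines $\mathbf Q$. ∎

## S.2 Proof of Theorem 1

Write $\Theta=\Theta(\mathcal Q,\Xi)$ and $d(\mathbf A',\mathbf Q')=\|\Gamma(\mathbf A',\mathbf Q')-\Gamma\|_1$. For Lemmas S.2–S.4, discard from $\mathcal Q$ every matrix that does not occur in $\Theta$. This leaves $\Theta$ unchanged and cannot increase $D$. Each remaining matrix has at most $\Xi^{-2}$ columns and at most $T$ distinct rows. Fix one column order for each, and define

$$\Delta(\mathbf Q')=\min\{d(\mathbf A',\mathbf Q'):(\mathbf A',\mathbf Q')\in\Theta(\mathcal Q,3\Xi/4)\},\qquad n=\Big\lceil\frac{96}{\Xi}\log\frac{4T}{\Xi^2}\Big\rceil .$$

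**Lemma S.2** (Counting loading matrices). *Let $N\ge5n$. For each integer $r\ge0$, at most $2D(nP+1)^r$ matrices $\mathbf Q'\in\mathcal Q$ satisfy $\Delta(\mathbf Q')<(r+1)N/(4n)$. If $D=1$ and $r=0$, the only such matrix is $\mathbf Q$.*

*Proof.* For each such $\mathbf Q'$, fix an $\mathbf A'$ attaining $\Delta(\mathbf Q')$. Draw $n$ subjects independently and uniformly. Call the sample *good for* $\mathbf Q'$ if the following hold, counting with multiplicity:

- (a) Each set $V_{jk}$ of the pair $(\mathbf A',\mathbf Q')$ contains at least $5\Xi n/8$ sampled subjects.
- (b) The sampled rows of $\Gamma(\mathbf A',\mathbf Q')$ and $\Gamma$ differ in at most $r$ entries.

There are at most $T\Xi^{-2}$ distinct sets $V_{jk}$, each of density at least $3\Xi/4$. The Chernoff bound with relative deviation $1/6$ shows that (a) fails with probability at most $T\Xi^{-2}e^{-\Xi n/96}\le1/4$. The expected number of differences is $n\Delta(\mathbf Q')/N<(r+1)/4$. By Markov's inequality, (b) fails with probability at most $1/4$. By averaging, some fixed sample is good for at least half of the matrices under consideration.

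Cycle through this sample until it yields a list of $N$ subjects. Each of its $n$ positions is used at least $\lfloor N/n\rfloor\ge4N/(5n)$ times. Let $\mathbf A^*$ consist of the listed rows of $\mathbf A'$.

Suppose the sample is good for $\mathbf Q'$. Then every set $V_{jk}$ of $(\mathbf A^*,\mathbf Q')$ has size at least $(5\Xi n/8)\cdot4N/(5n)=\Xi N/2$. Assumption 1 is inherited row by row. Therefore

$$(\mathbf A^*,\mathbf Q')\in\Theta(\mathcal Q,\Xi/2).$$

Given the sample, $\Gamma(\mathbf A^*,\mathbf Q')$ is determined by the positions of the differences in (b). There are at most $(nP+1)^r$ choices of positions. Each resulting ideal matrix arises from at most $D$ loading matrices. This proves the count.

Now let $D=1$ and $r=0$. With probability at least $1/4$, a sample is good for $\mathbf Q'$ and also satisfies (a) for $(\mathbf A,\mathbf Q)$. The two resampled pairs then lie in $\Theta(\mathcal Q,\Xi/2)$ and have the same ideal matrix. Hence $\mathbf Q'=\mathbf Q$. ∎

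Next put $n'=\lceil\Xi^{-1}\log(4/\Xi^2)\rceil$ and $L=4n'\Xi\log(n'+1)$. Then $2\le L\le C_1\log^2(2/\Xi)$.

**Lemma S.3** (Summing over one profile). *Fix $\mathbf Q'\in\mathcal Q$ and $v\in\{0,1\}^P$. For each profile $a$ admissible for $\mathbf Q'$, let $t_a=\|\Gamma(a,\mathbf Q')-v\|_1/(\Xi P)$. Let $a^0$ attain the minimum value $t_0$. If $\lambda\ge4L$, then*

$$\sum_a e^{-\lambda t_a}\le(1+4e^{L-\lambda})\,e^{-\lambda t_0/4},\qquad \sum_{a\ne a^0}e^{-\lambda t_a/2}\le4e^{-\lambda/8}, \tag{S2}$$

*where both sums run over admissible profiles.*

*Proof.* We first show that at most $2e^{Lt}$ admissible profiles have $t_a\le t$, for any $t>0$. Draw $n'$ items independently and uniformly, and fix such a profile $a$. The sample misses some $W_k(a)$ with probability at most $\Xi^{-2}e^{-\Xi n'}\le1/4$. It contains more than $4n'\Xi t$ disagreements between $\Gamma(a,\mathbf Q')$ and $v$ with probability at most $1/4$.

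So one sample avoids both events for at least half of these profiles. For each of those, $a_k=1$ exactly when some sampled item requires $k$ and has ideal response one. The profile is thus determined by the positions of its sampled disagreements. There are at most $(n'+1)^{4n'\Xi t}=e^{Lt}$ choices, which proves the count.

By Lemma S.1(ii) and the triangle inequality, every $a\ne a^0$ has $t_a\ge u:=\max(t_0,1-t_0)\ge1/2$. Hence for $\nu\ge2L$,

$$\sum_{a\ne a^0}e^{-\nu t_a}=\int_u^\infty\nu e^{-\nu t}\,\#\{a\ne a^0:t_a\le t\}\,dt\le\frac{2\nu}{\nu-L}e^{-(\nu-L)u}\le4e^{-(\nu-L)u}.$$

Taking $\nu=\lambda/2$ gives the second inequality in (S2). Taking $\nu=\lambda$ gives $e^{\lambda t_0/4}\sum_ae^{-\lambda t_a}\le\phi(t_0)$, where

$$\phi(t)=e^{-3\lambda t/4}+4\exp\{\lambda t/4-(\lambda-L)\max(t,1-t)\}.$$

The function $\phi$ is convex on $[0,1/2]$ and decreasing on $[1/2,\infty)$. Also $\phi(1/2)\le5e^{-\lambda/4}<1$, because $\lambda\ge4L\ge8$. So its maximum is $\phi(0)=1+4e^{L-\lambda}$. ∎

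**Lemma S.4** (Summing over all pairs). *Let $\beta\ge\epsilon^2$. Suppose (4) holds, and (3) holds with $\beta$ in place of $I$, for a large enough $C$. Then $\sum_\Theta e^{-\beta d}\le8D$. If $D=1$, the sum over $\Theta\setminus\{(\mathbf A,\mathbf Q)\}$ is at most $\xi$.*

*Proof.* Set $\lambda=\beta\Xi P$, $\zeta=4e^{L-\lambda}$, and $x=(nP+1)e^{-\beta N/(16n)}$. For large $C$, condition (3) gives

$$\lambda\ge4L,\qquad N\zeta\le\xi/4,\qquad 16e\,\Xi^{-1}e^{-\lambda/8}\le1/2 .$$

In particular, $(1+\zeta)^N\le1+\xi/2$. We also have $n\le C_2\Xi^{-1}\log(2T/\Xi)$ and $\log(16(nP+1)/\xi)\le C_3\log(2P/(\Xi\xi))$. So condition (4) gives $N\ge5n$ and $x\le\xi/16$.

Fix $\mathbf Q'\in\mathcal Q$. Let $F(\mathbf Q')$ be the sum of $e^{-\beta d(\mathbf A',\mathbf Q')}$ over all $\mathbf A'$ with $(\mathbf A',\mathbf Q')\in\Theta$. Apply Lemma S.3 with $v=\Gamma_{i,:}$ for each $i$, and let $\mathbf A^0$ have the minimizing profiles as its rows. Multiplying the first inequality in (S2) over rows gives

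$$F(\mathbf Q')\le(1+\xi/2)\,e^{-\beta d(\mathbf A^0,\mathbf Q')/4}. \tag{S3}$$

The pair $(\mathbf A^0,\mathbf Q')$ need not satisfy Assumption 2. We nevertheless claim that

$$F(\mathbf Q')\le2e^{-\beta\Delta(\mathbf Q')/4}. \tag{S4}$$

*Case 1: some $\mathbf A'$ in the sum differs from $\mathbf A^0$ in at most $\Xi N/4$ rows.* Changing these rows removes at most $\Xi N/4$ subjects from each $V_{jk}$. So $(\mathbf A^0,\mathbf Q')\in\Theta(\mathcal Q,3\Xi/4)$ and $d(\mathbf A^0,\mathbf Q')\ge\Delta(\mathbf Q')$. Now (S3) gives (S4).

*Case 2: every $\mathbf A'$ in the sum differs from $\mathbf A^0$ in more than $\Xi N/4$ rows.* Each term satisfies $e^{-\beta d}\le e^{-\beta\Delta(\mathbf Q')/2}e^{-\beta d/2}$. Group the terms by the set of differing rows, and apply the second inequality in (S2) to those rows. Since $\binom Nh\le(4e/\Xi)^h$ for $h>\Xi N/4$,

$$F(\mathbf Q')\le e^{-\beta\Delta(\mathbf Q')/2}\sum_{h>\Xi N/4}\binom Nh(4e^{-\lambda/8})^h\le e^{-\beta\Delta(\mathbf Q')/2}\sum_{h\ge1}2^{-h}.$$

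This again gives (S4).

Now group the loading matrices by $r=\lfloor4n\Delta(\mathbf Q')/N\rfloor$. By Lemma S.2 and (S4), group $r$ contributes at most $4Dx^r$. The total is at most $8D$.

If $D=1$, group $0$ consists of $\mathbf Q$ alone. By (S3), its contribution apart from the true pair is $F(\mathbf Q)-1\le\xi/2$. The other groups contribute at most $4x/(1-x)\le\xi/2$. ∎

**Completion of the proof.** A binary array at distance $d$ from the truth fits the data at least as well only if at least half of those $d$ entries are flipped. By (1) and the Chernoff bound, this has probability at most

$$\mathbb P\big(\mathrm{Bin}(d,\tfrac12-\epsilon)\ge d/2\big)\le(1-4\epsilon^2)^{d/2}=e^{-Id}. \tag{S5}$$

Part (A) follows from a union bound and Lemma S.4 with $\beta=I$.

For Part (B), let $d_*=\epsilon^{-2}\log(8D/\xi)$. Using $I\ge2\epsilon^2$ and Lemma S.4 with $\beta=\epsilon^2$, the probability that some minimizer has $d>d_*$ is at most

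$$\sum_{\Theta:\ d>d_*}e^{-2\epsilon^2d}\le e^{-\epsilon^2d_*}\cdot8D=\xi .$$

It remains to bound $D$. Consider the pairs in $\Theta(\mathcal Q,\Xi/2)$ with a given ideal matrix. Each has at most $4/\Xi^2$ attributes, and each subject lacks at most $2/\Xi$ of them. A random sample of $n''=\lceil2\Xi^{-1}\log(8P/\Xi^2)\rceil$ subjects meets every $V_{jk}$ of a given pair with probability at least $1/2$. So one sample does this for at least half of the pairs.

For those pairs, $K$ is the largest index of an attribute lacked by a sampled subject. Also, $Q_{jk}=0$ exactly when some sampled subject lacks $k$ and has ideal response one on item $j$. The sets of attributes lacked by the sampled subjects therefore determine $\mathbf Q$, and then $\mathbf A$. Hence $D\le2(1+4/\Xi^2)^{2n''/\Xi}$, which gives the stated bound. ∎

## S.3 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Consider estimating a fair bit from $m$ independent copies, each flipped with probability $\frac12-\epsilon$. Let $B$ be the number of observed ones minus the number of observed zeros. The two likelihoods are $2^{-m}e^{-Im}e^{\pm\rho B/2}$. Let $\mathbb E_0$ denote expectation under fair independent bits. By Jensen's inequality and $\mathbb E_0|B|\le\sqrt m$, the Bayes error is

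$$\tfrac12e^{-Im}\,\mathbb E_0e^{-\rho|B|/2}\ge\tfrac12\psi(m).$$

Put $m=\lceil\Xi P\rceil\le P/4$ and $m'=\lceil\Xi N\rceil\le N/4$. We use two priors, whose pairs all satisfy (S1).

In the first prior, $\mathbf Q$ has $m$ rows $(1,0)$ and all other rows $(0,1)$. There are $m'$ fixed subjects of each profile $(1,0)$ and $(0,1)$. Every remaining subject has profile $(b_i,1)$, where the $b_i$ are independent fair bits. There are at least $N/2$ bits, and each affects its own $m$ observations. The posterior factorizes, so all bits are recovered with probability at most $(1-\psi(m)/2)^{N/2}\le e^{-N\psi(m)/4}$.

In the second prior, $\mathbf A$ has $m'$ rows $(0,1)$ and all other rows $(1,0)$. Each attribute has $m$ fixed pure items, and every remaining item has row $(b_j,1)$. There are at least $P/2$ bits, and each affects its own $m'$ observations. The same argument gives $e^{-P\psi(m')/4}$.

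Under each prior one factor is fixed and has distinct columns. So recovery up to relabeling recovers all the bits. ∎

**Proof of Corollary 1.** Since $\epsilon$ is bounded away from $1/2$, we have $I\asymp\epsilon^2\asymp\rho^2$ and $I=O(1)$.

Suppose $I\Xi P\ge(1+\eta)\log N$, and take $\xi=1/\log N$. Then (3) holds for large $N$, and $1/\Xi\le P\le N$. The right side of (4) is $O(\log P\log N)$. The left side is at least a constant times $(N/P)\log N$. So (4) also holds, and Theorem 1(A) applies by Example 1.

Suppose instead that $I\Xi P\le(1-\eta)\log N$. Then $N\psi(\lceil\Xi P\rceil)\ge N^{\eta}e^{-O(\sqrt{\log N})}\to\infty$, and Theorem 2 applies. ∎

## S.4 Proof of Theorem 3

**Part (A).** We have $\mathbb EX_{ij}=\Gamma_{ij}$. The quantities $|X_{ij}|$, $|1-X_{ij}|$ and the length of the range of $X_{ij}$ are all at most $1/(2\epsilon)$. Consider the statistics

$$\sum_i(1-X_{ij}),\qquad\sum_i(1-X_{ij})X_{il}\quad(j\ne l),\qquad\sum_{j\in J_k}X_{ij}.$$

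Each is a sum of independent terms, and its mean is the corresponding sum in Lemma S.1. By Hoeffding's inequality, outside an event of probability

$$2P^2e^{-2\epsilon^4\Xi^2N}+2NPe^{-2\epsilon^2\Xi^2P}\le\xi,$$

all statistics of the first two kinds deviate by less than $\Xi N/2$, and all of the third kind by less than $\Xi P/2$. Lemma S.1(iii) and (iv) then give $\widehat{\mathbf Q}=\mathbf Q$. Lemma S.1(ii) gives $\widehat{\mathbf A}=\mathbf A$. ∎

**Part (B).** Let $S_k$ be the set of pure items of attribute $k$. These sets are disjoint, so $K\le1/\Xi$. Write $\mu=\mathbb E\mathbf X$. Then $\mu_{ij}=a_j$ if $\Gamma_{ij}=0$ and $\mu_{ij}=-b_j$ if $\Gamma_{ij}=1$, where $a_j,b_j\in[1,\kappa]$. Put $\bar f_j(U)=\sum_{i\in U}\mu_{ij}$.

*Concentration.* For large $C$, each of the following fails with probability at most $\xi/5$.

- (E1) $\|\mathbf X-\mu\|_{\mathrm{op}}\le C_4\epsilon^{-1}\sqrt{N+P}$.
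- (E2) For every pair $(j,l)$ in Step 1 and every $h\in\mathcal H$, we have $|\langle h,\mathbf X_{:,l}-\mu_{:,l}\rangle|\le C_5\kappa\epsilon^{-1}\sqrt{N\Lambda}$.
- (E3) For every $j$, we have $|f_j(U)-\bar f_j(U)|\le\theta$ whenever $U$ is a member of $\mathcal L_j$, a difference of two members, or some $R_k$.

For (E1) we use Theorem 4.4.5 of Vershynin (2018). It implies that an $N\times P$ matrix of independent centered entries bounded by $M$ has operator norm at most $C_6M(\sqrt N+\sqrt P+t)$ with probability at least $1-2e^{-t^2}$. Take $M=1/\epsilon$ and $t=\sqrt N$.

For (E2), $\mathcal H$ is the convex hull of fewer than $4P$ vectors with entries bounded by $2\kappa$. These vectors are independent of column $l$. For (E3), the list $\mathcal L_j$ is independent of column $j$. In both cases, apply Hoeffding's inequality conditionally and take a union bound over at most $4P^3$ events.

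We now work on (E1)–(E3).

*Step 1 approximates every $R_k$.* Fix $j$ and $k$. Choose $l\in S_k\setminus\{j\}$ to minimize $a_l+b_l$. Let $S=S_k\setminus\{j,l\}$, so that $|S|\ge\Xi P-2\ge\Xi P/2$. Let $\bar a,\bar b$ be the averages of the item parameters over $S$, and put $r=(a_l+b_l)/(\bar a+\bar b)\le1$.

A pure column $p\in S_k$ has mean $-b_p\mathbf 1+(a_p+b_p)\mathbf 1_{R_k}$. Therefore

$$\mu_{:,l}=(r\bar b-b_l)\mathbf 1+\frac r{|S|}\sum_{p\in S}\mu_{:,p},\qquad|r\bar b-b_l|\le\kappa .$$

Replacing $\mu_{:,p}$ by $\mathbf Z_{:,p}$ on the right gives a vector $h_0\in\mathcal H$.

The corresponding submatrix of $\mu$ is feasible in the first minimization. So $\mathbf Z$ is within $\sigma=2\|\mathbf X-\mu\|_{\mathrm{op}}+1$ of that submatrix in operator norm. Hence $\|h_0-\mu_{:,l}\|_2^2\le\sigma^2/|S|$.

Every coordinate of $\mu_{:,l}$ has absolute value at least one, and its positive coordinates form $R_k$. Together with the near-optimality of $\hat h$, this gives

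$$\begin{aligned}|U_{jl}\triangle R_k|\le\|\hat h-\mu_{:,l}\|_2^2&\le\|h_0-\mu_{:,l}\|_2^2+2\langle\hat h-h_0,\mathbf X_{:,l}-\mu_{:,l}\rangle+1\\&\le C_7\Big(\frac{N+P}{\epsilon^2\Xi P}+\frac{\kappa\sqrt{N\Lambda}}{\epsilon}\Big)\le\frac\theta\kappa .\end{aligned}$$

The last inequality uses the lower bound on $\min(N,P)$. Call this member of $\mathcal L_j$ the set $U^*_{jk}$.

*Step 2 retains every pure item.* Let $j\in S_k$. For every set $U$,

$$\bar f_j(R_k)-\bar f_j(U)=a_j|R_k\setminus U|+b_j|U\setminus R_k| .$$

This is at most $\theta$ for $U=U^*_{jk}$. By (E3), it is at most $3\theta$ for $U=\widehat U_j$. In particular,

$$|\widehat U_j\triangle R_k|\le3\theta\qquad(j\in S_k). \tag{S6}$$

Moreover, $f_j(\widehat U_j)\ge f_j(U^*_{jk})\ge|R_k|-2\theta>\theta$. For $U\in\mathcal L_j$, we have $f_j(U\setminus\widehat U_j)\le a_j|R_k\setminus\widehat U_j|+\theta\le4\theta$. So $j$ is retained.

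*Every retained item nearly covers its attributes.* Let $j$ be retained. Then $\mathbf Q_{j,:}\ne0$, since otherwise $\bar f_j\le0$ and $f_j(\widehat U_j)\le\theta$. If $Q_{jk}=1$, then $\mu_{ij}\ge1$ on $R_k$, and so

$$|R_k\setminus\widehat U_j|\le\bar f_j(R_k\setminus\widehat U_j)\le\bar f_j(U^*_{jk}\setminus\widehat U_j)+\theta\le6\theta . \tag{S7}$$

*Step 3 finds the pure items.* Let $j$ be retained with $Q_{jk}=1$. For $l\in S_k$, (S6) and (S7) give $|\widehat U_l\setminus\widehat U_j|\le9\theta$. So $S_k\subseteq G_j$.

Now let $j\in S_k$, $l\in G_j$ and $Q_{lk'}=1$. Then

$$|R_{k'}\setminus R_k|\le|R_{k'}\setminus\widehat U_l|+|\widehat U_l\setminus\widehat U_j|+|\widehat U_j\setminus R_k|\le18\theta<\Xi N .$$

For $k'\ne k$ we have $R_{k'}\setminus R_k=V_{jk'}$, so Assumption 2 forces $k'=k$. Since $\mathbf Q_{l,:}\ne0$, it follows that $l\in S_k$. Thus $G_j=S_k$ for $j\in S_k$, and every $G_j$ contains some $S_k$. The minimal sets are exactly $S_1,\dots,S_K$.

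*Step 4 recovers $\mathbf A$.* By (S5), all majority votes over the fixed sets $S_k$ are correct outside an event of probability $NKe^{-2\epsilon^2\Xi P}\le\xi/5$. Then $\widehat{\mathbf A}=\mathbf A$.

*Step 5 recovers $\mathbf Q$.* If $Q_{jk}=1$, then $\bar f_j(R_k)=a_j|R_k|$. Otherwise Lemma S.1(ii) gives $\bar f_j(R_k)\le a_j|R_k|-2\Xi N$. By (E3), the candidate $q(a_j)$ equals $\mathbf Q_{j,:}$.

Any $q\ne\mathbf Q_{j,:}$ changes at least $\Xi N$ ideal responses of item $j$. Indeed, if $q_k>Q_{jk}$ for some $k$, the responses differ on $V_{jk}$. Otherwise $\mathbf Q_{j,:}\succeq q$, and they differ on $V_{jk}$ for any $k$ with $q_k<Q_{jk}$.

By (S5), the probability that some incorrect $q$ fits some item at least as well as the truth is at most $P\,2^{1/\Xi}e^{-2\epsilon^2\Xi N}\le\xi/5$. Adding the five failure probabilities completes the proof. ∎

## S.5 Proof of Proposition 2

Choose $\gamma\in(0,1/2)$ with $c(1/2+\gamma)<1$. Take a planted instance with row set $R$ and column set $J$, each of size $h=\lfloor n^{1/2-\gamma}\rfloor$. Multiply each entry by an independent Bernoulli$(2/3)$ variable. Given $R$ and $J$, the entries are independent, with mean $2/3$ on $R\times J$ and $1/3$ elsewhere. Then complement the first $\lfloor n/2\rfloor$ rows.

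The result is a DINA sample with $s_j=g_j=1/3$. Items in $J$ have row $(1,0)$ and all other items have row $(0,1)$. The subject profiles are as follows.

| | In $R$ | Not in $R$ |
|---|---|---|
| Complemented rows | $(0,1)$ | $(1,1)$ |
| Other rows | $(1,0)$ | $(0,0)$ |

With probability tending to one, each half contains at least $h/3$ members of $R$. By (S1), both assumptions then hold with $\Xi=h/(3n)$. By the choice of $\gamma$, we have $n\ge\Xi^{-c}\log^bn$ for large $n$.

An algorithm that recovers $\mathbf Q$ reveals $J$ as the smaller of its two column supports. It would therefore find the planted columns with probability at least $3/4-o(1)$, contradicting the conjecture. ∎
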